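\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Ov}{Ov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Curvature as Overlap in the SBM: A Short Proof of Uniform Concentration and Finite-Horizon Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kotharkar's theorem that, in the balanced two-block stochastic block model, the
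Lin--Lu--Yau curvatures of all edges concentrate around two deterministic levels. A single union bound shows that
the transportation distance between the random-walk measures at the ends of an edge \emph{equals} their total
variation distance. Curvature then reduces to a count of common neighbors, and no matching or transport plan has
to be constructed. The identity holds simultaneously for all edge weights of bounded ratio, so it also gives
Kotharkar's spectral and tracking theorems for Ricci reweighting. The estimates improve as a by-product: for each
fixed horizon $T$ the weights have error $O(\sqrt{\log n/n})$ once $n\bar p^{\,2}\ge c_0\log n$, where $\bar p$ is the
mean edge probability. The earlier tracking theorem required $n\bar p^{\,2T+1}\gg\log n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ricci reweighting replaces the weight of each edge of a graph by its Lin--Lu--Yau (LLY) curvature
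\cite{LLY,Oll}, keeping the graph metric fixed. Kotharkar \cite{Kot} analyzed this procedure in the stochastic
block model (SBM). The central result there, \cite[Theorem~3.11]{Kot}, says that when $n\bar p^{\,2}\ge c_0\log n$,
every edge curvature is within $O(\varepsilon_n)$ of a level determined by the blocks of its endpoints, where
$\varepsilon_n=\sqrt{\log n/(n\bar p)}$. A spectral theorem for one step \cite[Theorem~4.10]{Kot} and a tracking
theorem for $T$ steps \cite[Theorem~5.13]{Kot} complete the analysis.

The original proof builds an explicit coupling from a matching between two neighborhoods. The matching comes
from Hall's theorem and a binomial estimate in two ranges, and the surplus caused by unequal degrees is routed
separately. The weighted case takes a second coupling, separate matchings for the two types of neighbor, and a
stability estimate that loses a factor $1/\bar p$ at each step. We replace all of this by one identity,
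Proposition~\ref{prop:exact}.

\paragraph{Model.}
The vertex set consists of two blocks of size $n$. Pairs are joined independently, with probability $p_0$ within
a block and $p_1<p_0$ between blocks, and $\bar p:=(p_0+p_1)/2$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof of uniform concentration.}
Theorem~\ref{thm:main} gives \cite[Theorem~3.11]{Kot} under the same hypotheses, with $\sqrt{\log n/n}$ in place
of $\varepsilon_n$. Its only external inputs are Chernoff's and Chebyshev's inequalities and
Kantorovich--Rubinstein duality.

\item \textbf{The same argument for all weights.}
The union bound concerns only the unweighted graph. It therefore covers weights that depend on the graph in an
arbitrary way, as the Ricci iterates do.

\item \textbf{Tracking by a direct induction.}
Once curvature is an overlap, each step at most doubles the \emph{relative} error and adds a sampling error.
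This gives the tracking theorem, with no loss of powers of $\bar p$ (Theorem~\ref{thm:track}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:conc} contains the entire proof of the main theorem.
Sections~\ref{sec:one} and~\ref{sec:iter} deduce the spectral and tracking theorems. The appendix states three
standard matrix inequalities, which are needed only for the spectral statements. No result of \cite{Kot} is used.

\paragraph{Related work.}
Matchings between neighborhoods were used to compute curvature in $G(n,p)$ by Lin, Lu and Yau \cite{LLY} and by
Bhattacharya and Mukherjee \cite{BM}. The closest work to ours, besides \cite{Kot}, is that of Lin, You and Zhao
\cite{LYZ}. They obtain the exact curvature of unweighted random bipartite graphs from a proportional Hall
condition, checked by a union bound.

Our two deterministic lemmas are known in substance, and we include their short proofs. Lemma~\ref{lem:levels} is a
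criterion of Hall--Strassen type \cite{Str}; for neighborhood measures it also follows from Micaletto's min--max
formula \cite[Corollary~4]{Mic}. Lemma~\ref{lem:lazy} combines the concavity argument of \cite{LLY} with the overlap
upper bound of \cite{JL,BJL}, in the form of \cite[Lemma~5.6]{Kot}. Counting pairs of sets with no edge between
them goes back to Erd\H{o}s and R\'enyi \cite{ER}. What we add is the application of the criterion to the
\emph{difference} of the two measures, using only that their atoms are comparable. A crude count in a single
range then suffices, and unequal degrees, common neighbors and weights need no separate treatment.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Constants and multiplicative errors.}
We take $n$ sufficiently large. Constants, including $c_0$ below, may depend on $\rho$, as in \cite{Kot}, and on
the fixed parameters $\Lambda,\beta,T$ of a statement in which these occur. For $X,Y>0$ write
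\[
X\approx_\delta Y\qquad\text{if}\qquad e^{-\delta}Y\le X\le e^{\delta}Y .
\]
This relation is preserved by positive linear combinations, minima and maxima. The errors $\delta$ add when we
multiply, divide or chain two such relations.

\subsection{The standing SBM window}

The following are the hypotheses of \cite[Theorem~3.11]{Kot}. They are in force throughout.

\begin{assumption}[Contrast and density]\label{ass}
For a fixed $\rho\in(0,1/2)$ and a sufficiently large constant $c_0$,
\[
\rho\le p_1/p_0\le 1-\rho,\qquad p_0\le 1-\rho,\qquad n\bar p^{\,2}\ge c_0\log n .
\]
\end{assumption}

\paragraph{Rates.}
Note that $\rho\bar p\le p_1<\bar p<p_0\le2\bar p$. Put
\[
\theta_n:=\sqrt{\frac{\log n}{n\bar p^{\,2}}},\qquad \gamma:=\frac{16\,\theta_n}{\rho},
\qquad\text{so that}\qquad \bar p\,\theta_n=\sqrt{\frac{\log n}{n}}\le\varepsilon_n .
\]
Since $\theta_n\le c_0^{-1/2}$, we may assume $\gamma\le1$.

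\subsection{Graphs, transportation distance, and curvature}

For a graph $G=(V,E)$ with adjacency matrix $A$, let $\Gamma(x)$ be the set of neighbors of $x$, and set
\[
\Gamma_{xy}:=\Gamma(x)\cap\Gamma(y),\qquad U_{xy}:=\Gamma(y)\setminus(\Gamma(x)\cup\{x\}),\qquad
D_x:=|\Gamma(x)|,\qquad D_{xy}:=|\Gamma_{xy}| .
\]
Two vertex sets are \emph{separated} if they are disjoint and no edge joins them.

Let $W_1$ be the $1$--Wasserstein distance for the unweighted graph metric. For probability measures $\mu,\nu$ on one
component of $G$, Kantorovich--Rubinstein duality \cite[Theorem~1.14]{Vil} states that
\begin{equation}\label{eq:KR}
W_1(\mu,\nu)=\sup_{f\ 1\text{--Lipschitz}}\ \sum_z f(z)\bigl(\mu(z)-\nu(z)\bigr).
\end{equation}
The \emph{overlap} of the two measures is $\Ov(\mu,\nu):=\sum_z\min\{\mu(z),\nu(z)\}$. It equals one minus their total
variation distance.

A \emph{weighting} is a symmetric matrix $W$ that is positive on edges and zero elsewhere. It defines
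\[
d_x(W):=\sum_z W_{xz},\qquad m_x(z):=\frac{W_{xz}}{d_x(W)},\qquad m_x^\alpha:=\alpha\delta_x+(1-\alpha)m_x .
\]
The LLY curvature of an edge $\{x,y\}$ is
\begin{equation}\label{eq:LLY}
\kappa_W(x,y):=\lim_{\alpha\uparrow1}\frac{1-W_1(m_x^\alpha,m_y^\alpha)}{1-\alpha},
\end{equation}
and $\kappa:=\kappa_A$. Ricci reweighting starts from $W^{(0)}:=A$ and sets $W^{(t+1)}_{xy}:=\kappa_{W^{(t)}}(x,y)$ on
edges and $W^{(t+1)}_{xy}:=0$ elsewhere.

\section{Curvature concentration in the SBM}\label{sec:conc}

\subsection{Model and population levels}

Let $G$ be the SBM with fixed blocks $B_1,B_2$, and let $P:=\E A$. Every vertex has expected degree
$\bar d:=(n-1)p_0+np_1\ge n\bar p$. For $x\ne y$ define
\[
w_{xy}:=\frac{\E D_{xy}}{\bar d}=
\begin{cases}
w_{\rm in}:=\bigl((n-2)p_0^2+np_1^2\bigr)/\bar d & \text{if $x,y$ lie in the same block},\\[2pt]
w_{\rm out}:=(2n-2)p_0p_1/\bar d & \text{otherwise}.
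\end{cases}
\]
These are the levels of \cite{Kot}. Both are at most $p_0\le2\bar p$.

\subsection{Concentration tools}

\begin{lemma}[Neighborhood counts]\label{lem:counts}
With probability at least $1-16n^{-8}$, for all $x\ne y$ and both blocks $B$,
\[
|\Gamma(x)\cap B|\approx_\gamma\E|\Gamma(x)\cap B|,\qquad
|\Gamma_{xy}\cap B|\approx_\gamma\E|\Gamma_{xy}\cap B|,\qquad
|U_{xy}|\ge\tfrac12\rho^2n\bar p .
\]
\end{lemma}

\begin{proof}
Each of these at most $8n^2$ counts $X$ is a sum of independent indicators with
$\E X\ge(n-2)p_1^2\ge\rho^2n\bar p^{\,2}/2$ or, in the last case, $\E X\ge(2n-2)p_1(1-p_0)\ge\rho^2n\bar p$.
Chernoff's inequality \cite[Corollary~2.3 and Theorem~2.8]{JLR} says that
$\Pr(|X-\E X|\ge h\E X)\le2e^{-h^2\E X/3}$ for $0<h\le1$. For $h=\gamma/2\le1/2$ this is at most $2n^{-10}$, and
$[1-h,1+h]\subseteq[e^{-\gamma},e^\gamma]$.
\end{proof}

\begin{lemma}[Separated sets]\label{lem:sep}
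Let $\Lambda,k$ be positive integers with $p_1k\ge(4\Lambda+12)\log n$. With probability at least $1-8n^{-8}$, there
are no vertices $x\neq y$ and nonempty separated sets $S\subseteq\Gamma(x)$, $R\subseteq\Gamma(y)$ such that
\[
|U_{xy}|\ge k,\qquad |R|\ge k,\qquad |U_{xy}\setminus R|\le\Lambda|S| .
\]
\end{lemma}

\begin{proof}
Fix $x,y$ and condition on $\Gamma(x),\Gamma(y)$. We may assume $|U_{xy}|\ge k$; fix a $k$-element set
$U\subseteq U_{xy}$. Suppose $S,R$ are as in the statement. Neither contains $x$ or $y$, because $x$ is adjacent to
all of $S$ and $y$ to all of $R$. Shrink $R$ to exactly $k$ elements, keeping $R\cap U$. Then
$|R\setminus U|=|U\setminus R|\le\Lambda|S|$.

The pair $(S,R)$ is determined by $S$ and the symmetric difference $R\triangle U$. So there are at most
$(2n)^s(2n+1)^{2\Lambda s}\le n^{(4\Lambda+2)s}$ candidates with $|S|=s$. For a given disjoint pair, the $sk$ possible
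edges between $S$ and $R$ have not been exposed, and all are absent with probability at most
$e^{-p_1sk}\le n^{-(4\Lambda+12)s}$. The total is at most $\sum_{s\ge1}n^{-10s}\le2n^{-10}$. Now sum over the at most
$4n^2$ choices of $(x,y)$.
\end{proof}

\subsection{Deterministic curvature bounds}

For probability measures $\mu,\nu$, let $\xi_+$ and $\xi_-$ be the positive and negative parts of $\mu-\nu$. Each has
total mass $\tau:=1-\Ov(\mu,\nu)$.

\begin{lemma}[Level-set criterion]\label{lem:levels}
For $\mu,\nu$ on one component of a graph, $W_1(\mu,\nu)\ge\tau$. Equality holds if
\begin{equation}\label{eq:crit}
\xi_+(S)+\xi_-(R)\le\tau\qquad\text{for all separated }S\subseteq\supp\mu,\ R\subseteq\supp\nu .
\end{equation}
\end{lemma}

\begin{proof}
For the inequality, use the indicator of $\{\mu>\nu\}$ in \eqref{eq:KR}. Now assume \eqref{eq:crit} and let $f$ be
$1$--Lipschitz. Adding a constant, we may assume $f\ge1$. The sets $\{f>\lambda+1\}$ and $\{f\le\lambda\}$ are
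separated, so
\[
\xi_+\{f-1>\lambda\}\le\tau-\xi_-\{f\le\lambda\}=\xi_-\{f>\lambda\}.
\]
Integration over $\lambda\ge0$ gives $\sum_z(f(z)-1)\xi_+(z)\le\sum_zf(z)\xi_-(z)$, that is,
$\sum_zf(z)(\mu(z)-\nu(z))\le\tau$.
\end{proof}

\begin{lemma}[Removing laziness]\label{lem:lazy}
For every weighting $W$ and edge $\{x,y\}$, the limit \eqref{eq:LLY} exists and
\[
1-W_1(m_x,m_y)\ \le\ \kappa_W(x,y)\ \le\ \Ov(m_x,m_y)+m_x(y)+m_y(x).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:KR}, $1-W_1(m_x^\alpha,m_y^\alpha)$ is concave in $\alpha$, and it vanishes at $\alpha=1$. So the quotient
in \eqref{eq:LLY} is nondecreasing, and its value at $\alpha=0$ is the lower bound. By Lemma~\ref{lem:levels},
\[
1-W_1(m_x^\alpha,m_y^\alpha)\le\Ov(m_x^\alpha,m_y^\alpha)\le(1-\alpha)\bigl(\Ov(m_x,m_y)+m_x(y)+m_y(x)\bigr),
\]
where the last two terms bound the contributions of $z=y$ and $z=x$.
\end{proof}

\subsection{Exact transport and curvature concentration}

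\begin{proposition}[Transportation distance equals total variation]\label{prop:exact}
Fix an integer $\Lambda\ge1$. With probability at least $1-n^{-7}$, the estimates of Lemma~\ref{lem:counts} hold and
so does the following. For every edge $\{x,y\}$ and all probability measures $\mu,\nu$ with supports
$\Gamma(x),\Gamma(y)$ whose atoms all lie in a common interval $[m,\Lambda m]$,
\[
W_1(\mu,\nu)=1-\Ov(\mu,\nu).
\]
\end{proposition}

\begin{proof}
Let $k:=\lceil\rho^2n\bar p/(4\Lambda)\rceil$. Then $p_1k\ge\rho^3n\bar p^{\,2}/(4\Lambda)\ge(4\Lambda+12)\log n$ for
large $c_0$. Work on the events of Lemmas~\ref{lem:counts} and~\ref{lem:sep}; in particular $|U_{xy}|\ge k$.

Suppose that $S,R$ violate \eqref{eq:crit}. Both are nonempty, since each term is at most $\tau$. By symmetry between
$(x,\mu,S)$ and $(y,\nu,R)$ we may assume $\xi_-(R)>\tau/2$. All atoms of $\xi_\pm$ are at most $\Lambda m$, and
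$\xi_-=\nu\ge m$ on $U_{xy}$. Therefore
\begin{align*}
\Lambda m|R|&\ \ge\ \xi_-(R)\ >\ \tau/2\ \ge\ m|U_{xy}|/2,\\
m|U_{xy}\setminus R|&\ \le\ \tau-\xi_-(R)\ <\ \xi_+(S)\ \le\ \Lambda m|S| .
\end{align*}
The first line gives $|R|\ge k$ and the second gives $|U_{xy}\setminus R|\le\Lambda|S|$, contradicting
Lemma~\ref{lem:sep}. So \eqref{eq:crit} holds, and Lemma~\ref{lem:levels} applies.
\end{proof}

\begin{theorem}[Uniform curvature concentration]\label{thm:main}
Under Assumption~\ref{ass} there is $C=C(\rho)$ such that, with probability at least $1-n^{-7}$, every edge
$\{x,y\}$ satisfies
\[
|\kappa(x,y)-w_{xy}|\ \le\ C\sqrt{\frac{\log n}{n}}\ \le\ C\varepsilon_n .
\]
Moreover, for a fixed pair $\{x,y\}$ conditioned to be an edge, $\kappa(x,y)=w_{xy}+O_p(n^{-1/2})$.
\end{theorem}

\begin{proof}
Work on the event of Proposition~\ref{prop:exact} with $\Lambda=8$, and take $W=A$. All degrees satisfy
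$D_x\approx_\gamma\bar d$, so the atoms $1/D_x$ and $1/D_y$ are within a factor $e^2<8$ of each other. The
proposition and Lemma~\ref{lem:lazy} give
\begin{equation}\label{eq:count}
0\ \le\ \kappa(x,y)-\frac{D_{xy}}{\max\{D_x,D_y\}}\ \le\ \frac1{D_x}+\frac1{D_y}\ \le\ \frac{2e}{n\bar p}\ \le\ \frac{2e}{\sqrt n}.
\end{equation}
By Lemma~\ref{lem:counts}, $D_{xy}/\max\{D_x,D_y\}\approx_{2\gamma}w_{xy}$. As $w_{xy}\le2\bar p$, the two differ by
$O(\bar p\gamma)=O(\sqrt{\log n/n})$. This proves the first claim.

Given that $\{x,y\}$ is an edge, \eqref{eq:count} fails with probability at most $n^{-7}/p_1=o(1)$. Under this
conditioning, $D_{xy}$, $D_x$ and $D_y$ are still sums of independent indicators, with means $\bar d\,w_{xy}$,
$\bar d+O(1)$ and $\bar d+O(1)$. By Chebyshev's inequality each has relative fluctuation
$O_p((n\bar p^{\,2})^{-1/2})$. Multiplying by $w_{xy}\le2\bar p$ gives the second claim.
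\end{proof}

\begin{remark}
In \cite[Theorem~3.11]{Kot} the probability is $1-n^{-2}$ and the fixed-pair error is $O_p((n\bar p)^{-1/2})$.
Curvature is evaluated only on edges in that paper, which is why we condition on adjacency.
\end{remark}

\section{One-step reweighting and spectral clustering}\label{sec:one}

Let $L(W)$ be the normalized Laplacian, so that $I-L(W)$ has entries $W_{xz}/\sqrt{d_x(W)d_z(W)}$. Order eigenvalues
increasingly and put $\gap L:=\lambda_3(L)-\lambda_2(L)$. Let $v$ be a unit eigenvector for $\lambda_2(L(W))$, and let
$\Pi$ be the orthogonal projection onto the vectors of sum zero. We cluster by the signs of $\Pi v$, and write
$\err(W)$ for the fraction of misclassified vertices, up to exchanging the two labels.

\subsection{Population proxies}

For $0<b\le a$, let $K(a,b)$ be the matrix with zero diagonal whose other entries are $a$ within blocks and $b$
between blocks. With $\circ$ denoting the entrywise product, define
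\[
\bar d(a,b):=(n-1)p_0a+np_1b\ \ge\ \tfrac12n\bar p\,a,\qquad L^{\pop}(a,b):=I-\frac{K(a,b)\circ P}{\bar d(a,b)} .
\]
The mean-field map of \cite{Kot} is
\[
\Phi_n(a,b):=\left(\frac{(n-2)p_0^2a+np_1^2b}{\bar d(a,b)},\ \frac{(2n-2)p_0p_1b}{\bar d(a,b)}\right),
\qquad\text{so that}\qquad \Phi_n(1,1)=(w_{\rm in},w_{\rm out}).
\]
Call a weighting $W$ \emph{$\delta$-close to $(a,b)$} if $W_{xy}\approx_\delta K(a,b)_{xy}$ on every edge. On the event of
Lemma~\ref{lem:counts}, such a weighting satisfies
\begin{equation}\label{eq:wdeg}
d_x(W)\approx_{\delta+\gamma}\bar d(a,b)\qquad\text{for all }x .
\end{equation}

\begin{lemma}[Size of the levels]\label{lem:map}
Let $s=b/a\in(0,1]$ and $(a',b')=\Phi_n(a,b)$. Then $b'/a'$ is an increasing function of $s$ alone, and
\[
\rho s\le b'/a'\le1,\qquad \tfrac12\rho s\bar p\le b'\le a'\le2\bar p .
\]
\end{lemma}

\begin{proof}
We have $b'/a'=(2n-2)p_0p_1s/((n-2)p_0^2+np_1^2s)$, which increases with $s$. Its value at $s=1$ is at most $1$
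because $(n-1)(p_0-p_1)\ge p_0+p_1$ for large $n$. Its denominator is at most $(2n-2)p_0^2$, so $b'/a'\ge\rho s$.
Finally $a'\le p_0$, and $\bar d(a,b)\le2np_0a$ gives $b'\ge p_1s/2$.
\end{proof}

\subsection{Operator-norm concentration and misclassification}

Define the decreasing function $r_n(s):=((n-1)p_0-np_1s)/((n-1)p_0+np_1s)$.

\begin{proposition}[Spectrum of a nearly two-level weighting]\label{prop:spec}
Fix $\beta>0$, let $(a,b)$ be deterministic with $0<\beta a\le b\le a$, and write $L^{\pop}=L^{\pop}(a,b)$. Then
$\gap L^{\pop}=r_n(b/a)+O(1/n)$. With probability at least $1-n^{-7}$, every weighting $W$ that is $\delta$-close to
$(a,b)$ with $\delta\le1$ satisfies
\begin{gather*}
\Delta:=\|L(W)-L^{\pop}\|_{\op}\le C(\delta+\theta_n),\\
|\gap L(W)-\gap L^{\pop}|\le2\Delta,\qquad \err(W)\le C\Bigl(\frac{\Delta}{\gap L^{\pop}}\Bigr)^2 .
\end{gather*}
\end{proposition}

\begin{proof}
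Let $u$ equal $(2n)^{-1/2}$ on $B_1$ and $-(2n)^{-1/2}$ on $B_2$. The matrix $L^{\pop}$ has eigenvalue $0$ on constant
vectors, $1-r_n(b/a)$ on $u$, and $1+p_0a/\bar d(a,b)=1+O(1/n)$ on their orthogonal complement. This gives the
formula for the gap. By Assumption~\ref{ass}, $r_n(b/a)\in[c,1-c]$ for a constant $c>0$. So the eigenvalue of $u$ is
$\lambda_2(L^{\pop})$, and it is at distance at least $c$ from the others.

Put $M:=(K(a,b)\circ A)/\bar d(a,b)$, so that $\E M=I-L^{\pop}$, and work on the event of Lemma~\ref{lem:counts}. By
\eqref{eq:wdeg}, $(I-L(W))_{xz}\approx_{2\delta+\gamma}M_{xz}$ on edges, and the row sums of $M$ are at most $e$. The
norm of a symmetric matrix is at most its largest absolute row sum, so
$\|I-L(W)-M\|_{\op}\le C(\delta+\theta_n)$.

The entries of $M$ lie in $[0,\ell]$ with $\ell:=2/(n\bar p)$. Thus $M-\E M$ is a sum of independent centered
symmetric matrices of norm at most $\ell$, one for each pair of vertices. The sum of their expected squares is
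diagonal, with entries $\sum_z\operatorname{Var}M_{xz}\le\ell\sum_z\E M_{xz}=\ell$. As $8\theta_n\le1$,
Theorem~\ref{thm:matrix}(iii) gives $\|M-\E M\|_{\op}\le8\theta_n$ except with probability $4n\cdot n^{-12}$. This bounds
$\Delta$, and the gap estimate follows from Theorem~\ref{thm:matrix}(i).

Choose the sign of $v$ so that $\langle v,u\rangle\ge0$. Each misclassified vertex contributes at least $1/(2n)$ to
$\|\Pi v-u\|_2^2$. Since $\Pi u=u$, Theorem~\ref{thm:matrix}(ii) gives $\err(W)\le\|v-u\|_2^2\le8\Delta^2/c^2$. The last
claim follows because $\gap L^{\pop}\le2$.
\end{proof}

\begin{theorem}[One-step gap gain and error bound]\label{thm:one}
Let $r:=(p_0-p_1)/(p_0+p_1)$, $L_0^{\pop}:=L^{\pop}(1,1)$, $L_1^{\pop}:=L^{\pop}(w_{\rm in},w_{\rm out})$ and
$\Delta_t:=\|L(W^{(t)})-L_t^{\pop}\|_{\op}$. With probability at least $1-n^{-6}$, for $t\in\{0,1\}$ we have
$\Delta_t\le C\theta_n$ and $\err(W^{(t)})\le C(\Delta_t/\gap L_t^{\pop})^2$, and
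\[
\gap L(W^{(1)})-\gap L(W^{(0)})\ \ge\ \gap L_1^{\pop}-\gap L_0^{\pop}-2(\Delta_0+\Delta_1)
\ \ge\ \frac{r^2(1-r)}{1-r+r^2}-C\theta_n .
\]
\end{theorem}

\begin{proof}
The weighting $A$ is $0$-close to $(1,1)$. By Lemma~\ref{lem:map}, $w_{xy}\ge\rho\bar p/2$. So Theorem~\ref{thm:main}
shows, for large $c_0$, that $W^{(1)}$ is $C\theta_n$-close to $(w_{\rm in},w_{\rm out})$ with $C\theta_n\le1$. Apply
Proposition~\ref{prop:spec} to both weightings, with $\beta=\rho$. Finally, $p_1/p_0=(1-r)/(1+r)$ and
$w_{\rm out}/w_{\rm in}=(1-r^2)/(1+r^2)+O(1/n)$, so
\[
r_n(1)=r+O(1/n),\qquad r_n(w_{\rm out}/w_{\rm in})=\frac{r}{1-r+r^2}+O(1/n).\qedhere
\]
\end{proof}

This contains \cite[Theorem~4.10]{Kot}, which assumes $n\bar p^{\,3}\gg\log n$ and has the larger error
$\sqrt{\log n/(n\bar p^{\,3})}$ in place of $\theta_n$.

\section{Finite-horizon iterated reweighting}\label{sec:iter}

\subsection{The benchmark recursion}

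Fix $T\ge1$. Set $(a_0,b_0):=(1,1)$, $(a_{t+1},b_{t+1}):=\Phi_n(a_t,b_t)$ and $K^{(t)}:=K(a_t,b_t)$. By
Lemma~\ref{lem:map} and induction, $b_t/a_t$ is nonincreasing in $t$, and
\begin{equation}\label{eq:bench}
\rho^ta_t\le b_t\le a_t\quad(t\ge0),\qquad\qquad \tfrac12\rho^t\bar p\le b_t\le a_t\le2\bar p\quad(t\ge1).
\end{equation}

\subsection{Tracking of the iterates and their spectra}

\begin{theorem}[Tracking with relative error]\label{thm:track}
Let Assumption~\ref{ass} hold with $c_0=c_0(\rho,T)$. With probability at least $1-n^{-7}$, for every $t\le T$ the
iterate $W^{(t)}$ is a weighting that is $C\theta_n$-close to $(a_t,b_t)$, and
\[
\bigl\|W^{(t)}-K^{(t)}\circ A\bigr\|_{\max}\ \le\ C\sqrt{\frac{\log n}{n}} .
\]
\end{theorem}

\begin{proof}
Work on the event of Proposition~\ref{prop:exact} with $\Lambda:=\lceil e^6\rho^{-T}\rceil$. Define $\delta_0:=0$ and
$\delta_{t+1}:=2\delta_t+2\gamma+C_1\theta_n$, where $C_1:=8e^7\rho^{-T}$. Then $\delta_t\le C\theta_n\le1$ for $t\le T$ if
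$c_0$ is large. We show by induction that $W^{(t)}$ is $\delta_t$-close to $(a_t,b_t)$. This is clear for $t=0$.

Assume it for some $t<T$, and write $W=W^{(t)}$, $K=K^{(t)}$, $\bar d_t=\bar d(a_t,b_t)$. By \eqref{eq:wdeg},
\[
m_x(z)\approx_{2\delta_t+\gamma}K_{xz}/\bar d_t\qquad\text{for all $x$ and all }z\in\Gamma(x).
\]
So, by \eqref{eq:bench}, all these atoms are within a factor $\Lambda$ of one another, and each is at most
$2e^3/(n\bar p)$. Proposition~\ref{prop:exact} and Lemma~\ref{lem:lazy} give, on every edge,
\begin{equation}\label{eq:kov}
0\le\kappa_W(x,y)-\Ov(m_x,m_y)\le\frac{4e^3}{n\bar p}.
\end{equation}
For $z\ne x,y$, the number $\min\{K_{xz},K_{yz}\}$ depends only on the block of $z$. Hence Lemma~\ref{lem:counts} yields
\[
\Ov(m_x,m_y)\ \approx_{2\delta_t+\gamma}\ \sum_{z\in\Gamma_{xy}}\frac{\min\{K_{xz},K_{yz}\}}{\bar d_t}
\ \approx_\gamma\ \sum_{z\ne x,y}P_{xz}P_{yz}\frac{\min\{K_{xz},K_{yz}\}}{\bar d_t}\ =\ K^{(t+1)}_{xy}.
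\]
The equality is the definition of $\Phi_n$, since $b_t\le a_t$. In particular
$\Ov(m_x,m_y)\ge e^{-4}\rho^T\bar p/2$, so the relative error in \eqref{eq:kov} is at most
$C_1/(n\bar p^{\,2})\le C_1\theta_n$. Thus $\kappa_W(x,y)\approx_{\delta_{t+1}}K^{(t+1)}_{xy}$, which completes the
induction.

The max-norm error is zero at $t=0$. For $t\ge1$ it is at most $(e^{\delta_t}-1)a_t\le C\bar p\,\theta_n$.
\end{proof}

This contains \cite[Theorem~5.13]{Kot}, which bounds the same error by $C\varepsilon_n/\bar p^{\,t-1}$ under the condition
$n\bar p^{\,2T+1}\gg\log n$.

\begin{corollary}[Laplacians and eigengaps]\label{cor:gap}
Under the hypotheses of Theorem~\ref{thm:track}, with probability at least $1-n^{-6}$, for all $1\le t\le T$,
\begin{gather*}
\|L(W^{(t)})-L^{\pop}(a_t,b_t)\|_{\op}\le C\theta_n,\qquad \err(W^{(t)})\le C\theta_n^2,\\
\gap L(W^{(t)})\ge\gap L(W^{(t-1)})-C\theta_n .
\end{gather*}
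\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:spec} with $\beta=\rho^T$ to $W^{(0)},\dots,W^{(T)}$, and note that $r_n(b_t/a_t)$ is positive,
bounded away from zero, and nondecreasing in $t$.
\end{proof}

\begin{remark}
On an edge between the blocks, and for $t\ge1$, the difference $m_x-m_y$ has mass of order $\bar p$ on the
\emph{common} neighbors. This mass does not appear to be included in the leftover estimate in the proof of
\cite[Lemma~5.7]{Kot}. Here it is covered by Proposition~\ref{prop:exact}, in which $S$ and $R$ may contain common
neighbors.
\end{remark}

\section{Appendix}

\begin{theorem}[Standard matrix inequalities]\label{thm:matrix}
All matrices below are real, symmetric and $N\times N$.
\begin{enumerate}
\item[(i)] \emph{(Weyl; \cite[Corollary~III.2.6]{Bha}.)} $|\lambda_j(X)-\lambda_j(Y)|\le\|X-Y\|_{\op}$ for every $j$.

\item[(ii)] \emph{(Davis--Kahan; \cite[Corollary~1]{YWS}.)} Suppose $\lambda_j(X)$ is simple and at distance at least
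$c>0$ from the other eigenvalues of $X$. If $u,v$ are unit eigenvectors for $\lambda_j(X),\lambda_j(Y)$ with
$\langle u,v\rangle\ge0$, then $\|u-v\|_2\le2^{3/2}\|X-Y\|_{\op}/c$.

\item[(iii)] \emph{(Matrix Bernstein; \cite[Theorem~1.4]{Tro}.)} If the $X_i$ are independent and centered, with
$\|X_i\|_{\op}\le\ell$ and $\|\sum_i\E X_i^2\|_{\op}\le\sigma^2$, then for $h\ge0$,
\[
\Pr\Bigl(\Bigl\|\sum_iX_i\Bigr\|_{\op}\ge h\Bigr)\le2N\exp\Bigl(-\frac{h^2/2}{\sigma^2+\ell h/3}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}

\bibitem{BJL} F.~Bauer, J.~Jost and S.~Liu, Ollivier--Ricci curvature and the spectrum of the normalized graph
Laplace operator, \emph{Math. Res. Lett.} 19 (2012), 1185--1205.

\bibitem{Bha} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BM} B.~B.~Bhattacharya and S.~Mukherjee, Exact and asymptotic results on coarse Ricci curvature of graphs,
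\emph{Discrete Math.} 338 (2015), 23--42; arXiv:1306.6741.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, On random matrices, \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8 (1964),
455--461.

\bibitem{JLR} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\bibitem{JL} J.~Jost and S.~Liu, Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on
graphs, \emph{Discrete Comput. Geom.} 51 (2014), 300--322.

\bibitem{Kot} V.~Kotharkar, Lin--Lu--Yau Ricci reweighting in the SBM: uniform curvature concentration and
finite-horizon tracking, arXiv:2603.11060, 2026.

\bibitem{LYZ} H.~Lin, Z.~You and D.~Zhao, Bipartite graphs, random graphs, and Lin--Lu--Yau curvature,
arXiv:2607.22420, 2026.

\bibitem{LLY} Y.~Lin, L.~Lu and S.-T.~Yau, Ricci curvature of graphs, \emph{Tohoku Math. J.} 63 (2011), 605--627.

\bibitem{Mic} G.~Micaletto, The min-cut formulation of Ollivier--Ricci curvature, arXiv:2611.32528, 2026.

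\bibitem{Oll} Y.~Ollivier, Ricci curvature of Markov chains on metric spaces, \emph{J. Funct. Anal.} 256 (2009),
810--864.

\bibitem{Str} V.~Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36
(1965), 423--439.

\bibitem{Tro} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12
(2012), 389--434.

\bibitem{Vil} C.~Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\bibitem{YWS} Y.~Yu, T.~Wang and R.~J.~Samworth, A useful variant of the Davis--Kahan theorem for statisticians,
\emph{Biometrika} 102 (2015), 315--323.

\end{thebibliography}

\end{document}
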